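# How steady can a coherent duration model be? A root-exponential law in the length of the tatum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semi-Markov models for audio-to-score alignment are coherent with aggregates of events when their occupancy distributions form a convolution semigroup. This paper asks how small the variance of such distributions can be in discrete time. We assume that the nominal durations have a greatest common divisor, the tatum, of $\lambda\ge1$ frames, that the shortest event lasts $n$ tatums, and that each distribution has its nominal duration as mean. When $\lambda$ stays away from the integers, we prove that the optimal variance $V$ of the shortest event satisfies $1+V=(1+ne^{-\pi\sqrt{2\lambda}})^{2/3}$ up to factors polynomial in $\lambda$. The upper bound holds for every $\lambda\ge1$ and is obtained with log-concave distributions. In particular, a tatum of $(\log n)^2/(2\pi^2)$ frames allows a variance polylogarithmic in $n$, and the constant $1/(2\pi^2)$ is sharp.

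## 1. INTRODUCTION

A music score gives each event a nominal duration. A semi-Markov alignment system turns this number into a distribution for the number of signal frames that the event occupies. Cuvillier and Cont [1] showed that Forward inference is unaffected by splitting or merging indistinguishable events when these distributions form a convolution semigroup. They also recommended log-concave distributions, so that states are decoded in order.

A system that follows a very regular performer needs distributions with small variance. Coherency may then have a cost. If an event lasts a fractional number of frames, its duration must be rounded at random, and convolution accumulates these rounding errors.

The constructions in [1] assign a distribution to the tatum, the common divisor of all durations. But the tatum need not be an event. A score made of sixteenth notes and triplet eighths has events of 3 and 4 tatums, and none of 1 tatum. The "distribution" of the tatum may then have negative entries. We ask how much variance this freedom removes. For tatums of at least one frame that are not close to an integer, we answer up to factors polynomial in the length of the tatum.

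Section 2 sets up the problem and states the theorem. Section 3 proves the lower bound, and section 4 constructs models that meet it. Section 5 derives a threshold and compares the result with earlier work.

## 2. BACKGROUND & MOTIVATION

### 2.1. Background: coherent duration models

Durations are measured in frames. We consider duration sets $L=\lambda M$, where $M\subset\{1,2,\dots\}$ is closed under addition and has greatest common divisor 1. The real number $\lambda$ is the *tatum*. We write $n=\min M$, so the shortest event has nominal duration $n\lambda$.

**Definition 1.** A *coherent model* on $L$ is a family $(d_l)_{l\in L}$ of probability distributions on $\{0,1,2,\dots\}$ such that $d_l$ has mean $l$ and $d_{l+l'}=d_l*d_{l'}$. We let $V(L)$ be the infimum of $\operatorname{Var}(d_{n\lambda})$ over these models.

Since $d_{m\lambda}^{*n}=d_{n\lambda}^{*m}$, the variance of $d_l$ is proportional to $l$. So $V(L)$ determines the optimal variance of every event.

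### 2.2. Motivation: the tatum is not an event

**Proposition 1.** *For every coherent model there is a function $g$, holomorphic in the unit disc and positive on $(0,1)$, such that $g^m$ is the generating function of $d_{m\lambda}$ for all $m\in M$.*

*Proof.* Let $f_m$ be the generating function of $d_{m\lambda}$. The set $M$ contains two consecutive integers $N,N+1$. Put $g=f_{N+1}/f_N$. For $m\in M$ we have $f_{N+1}^m=f_{mN+m}=f_N^mf_m$, so $g^m=f_m$. In particular $|g|\le1$, and $g$ has no poles. ∎

If $g$ has nonnegative coefficients, the variance of $d_{n\lambda}$ is at least $n\theta(1-\theta)$, where $\theta$ is the fractional part of $\lambda$. Our result describes what happens without this restriction. Throughout the paper,
$$\varepsilon=e^{-\pi\sqrt{2\lambda}},$$
and $c,C$ denote positive absolute constants that may change from line to line.

**Theorem.** *For every duration set with tatum $\lambda\ge1$ and shortest event $n\lambda$,*
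$$c\,\bigl(n\varepsilon\,|\sin\pi\lambda|\bigr)^{2/3}-1\;\le\;V(L)\;\le\;(2\lambda)^C\,(1+n\varepsilon)^{2/3}.$$
*The upper bound is met by a coherent model whose distributions are all log-concave. If $\lambda\ge2$, one may also require $d_l(0)=0$ for all $l$.*

*Remark:* the condition $d_l(0)=0$ is the validity requirement of [1]. It forces $g(0)=0$ and hence $\lambda\ge1$. So the restriction on $\lambda$ excludes no valid model.

## 3. BOUND 1: THE UNAVOIDABLE VARIANCE

### 3.1. Ridge functions

We write $s=x+iy$.

**Definition 2.** A function $H$, holomorphic for $x>0$, belongs to $\mathcal R_\lambda$ if:

1. it is real and convex on $(0,\infty)$, with $H(x)=o(x)$ as $x\to0$;
2. $\operatorname{Re}H(x+iy)\le H(x)$ (the *ridge inequality*);
3. $|H(x+iy)|e^{-\lambda x}$ is bounded.

Such a function is nonnegative and nondecreasing on $(0,\infty)$. Positive multiples of $H$ stay in $\mathcal R_\lambda$, and $H(s/\lambda)$ belongs to $\mathcal R_1$.

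To a coherent model we attach
$$h(s)=e^{\lambda s}g(e^{-s}),\qquad H=h-1. \tag{1}$$
If $Y$ has law $d_{n\lambda}$, then $h(s)^n=\mathbb E\,e^{-s(Y-n\lambda)}$. So $h$ is log-convex on the positive axis, $h(0)=1$, $h'(0+)=0$ and $|h(x+iy)|\le h(x)\le e^{\lambda x}$. Hence $H\in\mathcal R_\lambda$. We shall bound $H(1/\lambda)$ from above using the variance, and from below using the fractional part of $\lambda$.

Carathéodory's inequality states that a holomorphic function $\Psi$ with nonnegative real part in the unit disc satisfies
$$\frac{1-|z|}{1+|z|}\,|\Psi(0)|\le|\Psi(z)|\le\frac{1+|z|}{1-|z|}\,|\Psi(0)|. \tag{2}$$
For $H\in\mathcal R_\lambda$, the function $H(2r)-H$ has nonnegative real part on the strip $0<x<2r$, and its value at $r$ lies in $[0,H(2r)]$. Transporting (2) to this strip gives
$$|H(s)|\le C\,H(2|s|)\qquad\text{for }|\arg s|\le4\pi/9. \tag{3}$$

The next result shows that smallness on one short vertical segment spreads along the real axis.

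**Proposition 2.** *Let $H\in\mathcal R_\lambda$, $p>\lambda$, $b=2\pi/p$ and $a\ge0$. Suppose that $|H|\le A$ on the segment $[a,a+ib]$. If $a=0$, suppose that $H$ is continuous up to this segment. Then for $0<\eta\le1/2$ and $x>0$,*
$$H(x)\le3A\eta^{-2}e^{(1+\eta)px}.$$

*Proof.* Put $\Gamma(x)=H(a+x)-\operatorname{Re}H(a+x+ib)\ge0$. For $q\ge p$, put $J(q)=\int_0^\infty H(a+x)e^{-qx}dx$. Cauchy's theorem for $H(a+s)e^{-qs}$ on the half-strip $x>0$, $0<y<b$ gives
$$\Bigl|\int_0^\infty\Gamma(x)e^{-qx}dx-(1-\cos qb)\,J(q)\Bigr|\le bA.$$
At $q=p$ the cosine equals 1, so the integral of $\Gamma e^{-qx}$ is at most $bA$. This integral is nonincreasing in $q$. Therefore $(1-\cos qb)J(q)\le2bA$ for all $q\ge p$.

Take $q=(1+\eta)p$. Then $1-\cos qb\ge8\eta^2$ and $qb\le3\pi$. Since $H$ is nondecreasing, $J(q)\ge H(x)e^{-qx}/q$. The claim follows. ∎

**Proposition 3.** *If $H\in\mathcal R_\lambda$, then $H(x)\le C(2+\lambda x)^2e^{\lambda x}H(1/\lambda)$ for all $x>0$.*

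*Proof.* We may take $\lambda=1$. Apply Proposition 2 with $a=b=1/3$ and $\eta=1/2$. By (3) we can take $A=CH(1)$, and we obtain $H(18)\le CH(1)$.

Apply it again with $\eta=1/(2+x)$, $p=1+\eta$ and $a=b$. By (3) we can take $A=CH(18)$. Finally, $(1+\eta)^2x\le x+3$. ∎

### 3.2. Behavior near the origin

**Proposition 4.** *If $H\in\mathcal R_\lambda$ and $0<x\le1/\lambda$, then $H(1/\lambda)\le C\,H(x)/(\lambda x)^3$.*

*Proof.* Take $\lambda=1$ and suppose the claim fails. Then there are $H_j\in\mathcal R_1$ and $x_j\in(0,1]$ with $H_j(1)=1$ and $H_j(x_j)/x_j^3\to0$.

By Proposition 3, the real parts of the $H_j$ are locally uniformly bounded above. So a subsequence converges locally uniformly to a function $H$ with $H(1)=1$. This limit is nonnegative and nondecreasing on $(0,\infty)$, and it satisfies (3) and the ridge inequality. Also $x_j\to0$, since otherwise $H$ would vanish on an interval.

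*Step 1: $H(x)=O(x^5)$ at the origin.* By convexity and Proposition 3, there is a constant $\alpha$ with $H_j(x)\le\alpha x$ on $(0,2)$. The map $w=\frac4\pi\tan\frac{\pi s}4$ sends the strip $0<x<2$ onto the right half-plane. There $\Phi_j(w)=\alpha s-H_j(s)$ has nonnegative real part and is real on the real axis. Every such function has a representation [2]
$$\Phi_j(w)=w\Bigl(b_j+\int_{[0,\infty)}\frac{\mu_j(dt)}{t+w^2}\Bigr),\qquad b_j\ge0,\quad\mu_j\ge0.$$
Since $\Phi_j(w)/w\to\alpha$ as $w\downarrow0$, we get
$$\frac{\alpha(w-s)+H_j(s)}{w^3}=\int\frac{\mu_j(dt)}{t(t+w^2)}.$$
The right side is nonincreasing in $s\in(0,2)$, and $(w-s)/w^3=\pi^2/48+O(s^2)$. Compare the values at $x_j$ and at a fixed $x$, and let $j\to\infty$. This gives $H(x)=O(x^5)$.

*Step 2: an inequality for Mellin integrals.* Put $I_p(r)=\int_0^rH(x)x^{-p-1}dx$. By step 1 it is finite for $p=9/2$. Suppose it is finite for some $p\ge9/2$, and let $\vartheta=2\pi/p$. Monotonicity of $H$ gives
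$$H(2r)r^{-p}\le2\cdot4^p\,\bigl(I_p(4r)-I_p(r)\bigr). \tag{4}$$

Integrate $H(s)s^{-p-1}$ around the sector $0<\arg s<\vartheta$, $|s|<r$. By (3) and (4), the contribution of a small arc at the origin tends to zero. Since $e^{ip\vartheta}=1$, we obtain
$$\int_0^r\bigl(H(x)-\operatorname{Re}H(xe^{i\vartheta})\bigr)x^{-p-1}dx\le C\vartheta\,H(2r)r^{-p}.$$
The ridge inequality gives $\operatorname{Re}H(xe^{i\vartheta})\le H(x\cos\vartheta)$. So the left side is at least $(1-\cos^p\vartheta)I_p(r)$. Moreover $1-\cos^p\vartheta\ge1-e^{-\pi\vartheta}\ge c\vartheta$. Thus
$$I_p(r)\le C\,H(2r)r^{-p}, \tag{5}$$
with $C$ independent of $p$.

*Step 3: contradiction.* By (4) and (5), $I_p(r)\le(1-c4^{-p})I_p(4r)$. Iteration gives $I_p(r)=O(r^{\eta})$ at the origin, with $\eta=c4^{-p}$. Hence $I_{p+\eta/2}$ is finite. The gain is bounded below while $p$ stays bounded, so $I_p$ is finite for every $p$. Now (5) at $r=2$ yields $(1-2^{-p})/p\le CH(4)2^{-p}$, which fails for large $p$. ∎

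### 3.3. The cost of a fractional tatum

**Proposition 5.** *If $\lambda\ge1$, the function (1) satisfies $H(1/\lambda)\ge c\,\lambda^{-3/2}\varepsilon\,|\sin\pi\lambda|$.*

*Proof.* The function $g$ is real on $(-1,1)$, so $h(x-i\pi)$ lies on the line $e^{-i\pi\lambda}\mathbb R$. Hence
$$|H(x-i\pi)|\ge|\sin\pi\lambda|\qquad(x>0). \tag{6}$$

We carry this information to the real axis through a parabolic region. For $\zeta=\xi+i\eta$ put
$$s(\zeta)=\frac{-i\zeta^2}{2\pi\lambda}=\frac{\xi\eta}{\pi\lambda}-i\,\frac{\xi^2-\eta^2}{2\pi\lambda}.$$
Let $\xi_1=(2\pi^2\lambda+\pi^2/4)^{1/2}$ and $T=\xi_1+2$. The point $\zeta_0=(1+i)\pi/2$ is sent to $\pi/(4\lambda)$. The point $\zeta_1=\xi_1+i\pi/2$ is sent to the line $y=-\pi$.

On the rectangle $0<\xi<T-1$, $0<\eta<\pi$, we have $0<\lambda\operatorname{Re}s(\zeta)\le\xi$. Proposition 3 gives $\operatorname{Re}H(s(\zeta))\le Ae^\xi$ there, with $A=CT^2H(1/\lambda)$. Define
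$$\Psi(\zeta)=-iA\,(T+i\pi/2-\zeta)\,e^\zeta-H(s(\zeta)).$$
With $t=\pi/2-\eta$, the real part of the first term is
$$Ae^\xi\bigl((T-\xi)\cos t+t\sin t\bigr)\ge Ae^\xi(\cos t+t\sin t)\ge Ae^\xi.$$
So $\operatorname{Re}\Psi\ge0$ on the rectangle. Also $|\Psi(\zeta_0)|\le CAT$.

The image of the rectangle under $\zeta\mapsto e^\zeta$ contains the disc with center $e^{\zeta_1}=ie^{\xi_1}$ and radius $e^{\xi_1}-1$. The point $e^{\zeta_0}$ lies in this disc, at distance more than 2 from its boundary. By (2), $|\Psi(\zeta_1)|\le e^{\xi_1}|\Psi(\zeta_0)|$. Hence
$$|H(s(\zeta_1))|\le CT^3e^{\xi_1}H(1/\lambda).$$
We conclude by (6), since $T\le C\sqrt\lambda$ and $e^{\xi_1}\le C/\varepsilon$. ∎

*Proof of the lower bound.* Suppose $v=\operatorname{Var}(d_{n\lambda})$ is finite, and put $b=1/(\sqrt v+\lambda)$. The function $h^n$ is continuous on $x\ge0$, and $|h^n(iy)-1|\le vy^2/2\le1/2$ for $|y|\le b$.

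On a thin rectangle along this segment, $h$ is the principal $n$-th root of $h^n$, because the two agree on the real axis. So $H$ is continuous up to the segment, and $|H(iy)|\le2vb^2/n$ there.

Proposition 2 with $a=0$ and $\eta=1/2$ gives $H(b)\le Cvb^2/n$. Proposition 4 then gives
$$H(1/\lambda)\le\frac{Cv(\sqrt v+\lambda)}{n\lambda^3}.$$
Together with Proposition 5, this yields $n\varepsilon|\sin\pi\lambda|\le C(1+v)^{3/2}$. ∎

## 4. BOUND 2: STEADY LOG-CONCAVE MODELS

In this section $\lambda\ge1$ and $z=e^{-s}$. We write $A\lesssim B$ for $A\le(2\lambda)^CB$, and $A\approx B$ when $A\lesssim B\lesssim A$.

The ideal tatum would have generating function $z^\lambda$, which is in general not holomorphic in the disc. We first approximate it. We then correct the approximation so that all its powers from the $n$-th on have positive coefficients.

### 4.1. Approximation of a fractional delay

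**Proposition 6.** *There is a function $g_0$ with real coefficients, holomorphic for $|z|<e^{1/\lambda}$, such that on this disc:*

- (a) $|g_0(z)|-|z|^\lambda\lesssim\varepsilon$;
- (b) $|g_0(z)-z^\lambda|\lesssim\varepsilon$ *for* $|\arg z|\le1/\lambda$;
- (c) $g_0(z)-z^\lambda$ *vanishes to order at least 3 at* $z=1$.

*Proof.* Let $X(y)=\lambda^{-1}(2\pi\lambda|y|+9)^{1/2}$ for $|y|\le\pi$, extended with period $2\pi$. Then $|X'|\le\pi/3$, $\pi/X=\lambda X'$ on $(0,\pi)$, and $e^{-\lambda X(\pi)}\le\varepsilon$.

Let $\zeta$ map $\Omega=\{0<x<X(y)\}$ conformally onto the strip $0<\operatorname{Re}\zeta<\pi$, preserving the upper and lower ends. The domain is symmetric about $y=0$ and about $y=\pi$. So we may take $\zeta$ real on $y=0$, and then $\operatorname{Im}\zeta$ equals a constant $T>0$ on $y=\pi$. It follows that $\zeta(s+2\pi i)=\zeta(s)+2iT$.

Ahlfors' distortion theorem [3] states that $\operatorname{Im}\zeta$ increases by at least $\pi\int_{y_1}^{y_2}dy/X-4\pi$ between the cross-sections at heights $y_1<y_2$, whenever the integral exceeds 2. Hence, for $|y|\le\pi$,
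$$T-|\operatorname{Im}\zeta(s)|\ge\lambda X(\pi)-\lambda X(y)-4\pi. \tag{7}$$
If the integral is at most 2, (7) is trivial because its right side is negative.

On the strip define
$$W(\zeta)=\sum_{j=1,3,5,\dots}\Bigl(\tan\frac{\zeta-ijT}2+\tan\frac{\zeta+ijT}2\Bigr)=\sum_{j=1,3,5,\dots}\frac{2\sin\zeta}{\cos\zeta+\cosh jT}.$$
The first form shows that $\operatorname{Re}W\ge0$ and $W(\zeta+2iT)=W(\zeta)+2i$. The second shows that $|W|\le Ce^{|\operatorname{Im}\zeta|-T}$ when $|\operatorname{Im}\zeta|\le T-2$.

Put $u(s)=\exp\bigl(-\pi(\lceil\lambda\rceil-\lambda)W(\zeta(s))\bigr)$. Then $|u|\le1$, and $e^{-\lambda s}u(s)$ has period $2\pi i$. From $|u-1|\le\min(2,\pi|W|)$ and (7) we get
$$|u(s)-1|\le C\varepsilon\,e^{\lambda X(y)}\qquad(s\in\Omega,\ |y|\le\pi). \tag{8}$$

Let $\chi$ equal 0 on $(-\infty,1]$, equal 1 on $[2,\infty)$, and be linear in between. For $x>0$ and $|y|\le\pi$ put
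$$\chi_1=\chi(\lambda X(y)-\lambda x),\qquad\chi_2=\chi(\lambda X(\pi)-\lambda x-2),\qquad G=\chi_2\,e^{-\lambda s}\bigl(1+\chi_1(u-1)\bigr).$$
Near $y=\pm\pi$ we have $\chi_1=1$ wherever $\chi_2\ne0$. So $G$ is a single-valued, locally Lipschitz function of $z$ in the unit disc. It vanishes for $|z|\le c$, and $|G|\le|z|^\lambda$.

Where $\chi_2\ne1$ we have $e^{-\lambda x}\le C\varepsilon$. Where $\nabla\chi_1\ne0$ we have $e^{-\lambda x}|u-1|\le C\varepsilon$, by (8). Therefore $|\bar\partial G|\le C\lambda\varepsilon$. For $|y|\le1/\lambda$ we have $\lambda X(y)\le4$, so (8) also gives $|G-z^\lambda|\le C\varepsilon$ there.

Subtract from $G$ the Cauchy transform of $\bar\partial G$ over the unit disc. The result $G_0$ is holomorphic, has real coefficients by symmetry, and satisfies $|G_0-G|\le C\lambda\varepsilon$. The function $e\,G_0(e^{-1/\lambda}z)$ then has properties (a) and (b). To obtain (c), subtract the quadratic Taylor polynomial at 1 of its difference with $z^\lambda$. By Cauchy's estimates the coefficients of this polynomial are $\lesssim\varepsilon$ in modulus, so (a) and (b) persist. ∎

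### 4.2. A corrector with zero variance

We need a function whose modulus peaks on the positive axis and which adds no variance.

**Proposition 7.** *There is a function $B$ with real coefficients, holomorphic and zero-free for $|z|<e^{1/\lambda}$, such that $|\log B|\le C$, $(\log B)'(0)\gtrsim1$, and $\log B(e^{-s})=-\lambda s+O(s^3)$ as $s\to0$. For $x\ge0$ and $|y|\le\pi$ it satisfies*
$$\log B(e^{-x})-\log|B(e^{-x-iy})|\gtrsim e^{-2x}\,y^2(x+y^2). \tag{9}$$

*Proof.* Let $\varphi(s)=1/(e^s-1)$ and $\varphi_a(s)=(\varphi(s+a)-\varphi(a))/\varphi''(a)$. Then $\varphi_a'(0)=-\tanh(a/2)$ and $\varphi_a''(0)=1$. Define
$$\log B(e^{-s})=\kappa\,\bigl(\varphi_{4/\lambda}(s)-\varphi_{2/\lambda}(s)\bigr),\qquad\kappa=\frac{\lambda}{\tanh(2/\lambda)-\tanh(1/\lambda)}.$$
This has the stated expansion at $s=0$.

Let $2/\lambda\le a\le4/\lambda$. Up to absolute factors, $\kappa$ is $\lambda^2$ and $\varphi''(a)$ is $\lambda^3$. Also $|\varphi(s+a)|\le\lambda$ for $x\ge-1/\lambda$. Hence $|\log B|\le C$. The coefficient of $z$ in $\varphi_a$ is $(1-e^{-a})^3/(1+e^{-a})$, which gives $(\log B)'(0)\ge c/\lambda$.

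A direct computation gives $\varphi_a(x)-\operatorname{Re}\varphi_a(x+iy)=(1-\cos y)R_a$, where
$$R_a=\frac{\varphi''(x+a)}{\varphi''(a)}\Bigl(1+\frac{\sin^2(y/2)}{\sinh^2((x+a)/2)}\Bigr)^{-1}\gtrsim e^{-x}.$$
Moreover
$$\partial_a\log R_a=\int_a^{x+a}\Bigl(\frac1{4\cosh^2\frac t2}+\frac3{4\sinh^2\frac t2}\Bigr)dt+\frac{\sin^2\frac y2\,\coth\frac{x+a}2}{\sinh^2\frac{x+a}2+\sin^2\frac y2}\gtrsim e^{-x}(x+y^2).$$
Integrating $\partial_aR_a$ from $2/\lambda$ to $4/\lambda$ gives (9). ∎

### 4.3. Positivity and log-concavity of the powers

Let $K=(2\lambda)^{C_*}$, where $C_*$ is a large absolute constant. No implied exponent below depends on $C_*$. So a quantity that is $\lesssim$ a negative power of $K$ can be made as small as we need.

If $n<K^2$, the choice $g(z)=z^{\lfloor\lambda\rfloor}(1-\theta+\theta z)$ gives shifted binomial laws. They are log-concave and already meet the upper bound. From now on $n\ge K^2$. Put
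$$\beta=K\max(\varepsilon,K/n),\qquad g_1=\frac{g_0+\beta B}{1+\beta},\qquad P(z)=g_1(z)\,(1-z)^{-K/n}.$$
By Proposition 6(b), $P$ is positive on $[0,1)$.

**Proposition 8.** *For every integer $m\ge n$, the Taylor coefficients $p_j$ of $P^m$ are positive and log-concave.*

*Proof.* We treat small indices by a recursion and the others by a saddle point.

*Step 1: small indices.* For $|z|\le e^{-5}$ we have $|z|^\lambda\le\varepsilon$, so $|g_0/(\beta B)|\lesssim1/K$. Hence $\log P=\sum_\nu\psi_\nu z^\nu$ there, with $\psi_1\gtrsim1$ and $|\psi_\nu|\le Ce^{5\nu}$ for $\nu\ge1$. Choose $\tau\gtrsim1$ with $\tau\le e^{-6}$ and
$$\sum_{\nu\ge2}\nu^2|\psi_\nu|\tau^{\nu-1}\le\psi_1/4. \tag{10}$$

Put $D=1/(m\psi_1)$ and $t_j=p_{j-1}/p_j$, with $t_j=0$ for $j\le0$. We have $p_0>0$. We show by induction, for $0\le j\le\tau/(2D)$, that $p_{j+1}>0$ and that $\Delta=t_{j+1}-t_j$ lies in $[D/2,2D]$.

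The induction hypothesis gives $t_1,\dots,t_j\in[0,\tau]$. Let $\Pi_\nu=t_jt_{j-1}\cdots t_{j-\nu+2}$, a product of $\nu-1$ factors. Differentiating $P^m=e^{m\log P}$ gives
$$(j+1)p_{j+1}=m\,p_j\sum_{\nu\ge1}\nu\psi_\nu\Pi_\nu,$$
which is positive by (10). Divide by $mp_{j+1}$ and subtract the same identity at the previous index:
$$\frac1m=\sum_{\nu\ge1}\nu\psi_\nu\Pi_\nu\,(t_{j+1}-t_{j+1-\nu}).$$
By (10), $|D-\Delta|\le\frac14\max(|\Delta|,2D)$. Hence $|D-\Delta|\le D/2$, which completes the induction. So $p_j>0$ and $p_j^2>p_{j-1}p_{j+1}$ for $j\le\tau/(2D)$.

Put $x_1=\log(4/\tau)$, so that $e^{x_1}\lesssim1$. By (10), the quantity $mrP'(r)/P(r)$ is less than $\tau/(2D)$ at $r=e^{-x_1}$. It tends to infinity as $r\to1$. So every remaining index satisfies
$$j=m\,rP'(r)/P(r)\quad\text{for some }r=e^{-x},\ 0<x<x_1. \tag{11}$$

*Step 2: estimates on $g_1$.* Put $k(s)=\lambda s+\log g_1(e^{-s})$ and $\omega(x)=\beta/(\beta+e^{-\lambda x})$. We claim that $k(s)=O(s^3)$ at the origin and that, for $0\le x\le x_1$,
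$$1-\frac{|g_1(e^{-x-iy})|}{g_1(e^{-x})}\gtrsim\omega(x)\,xy^2\qquad(|y|\le\pi), \tag{12}$$
$$k''(x)\approx\omega(x)\,x,\qquad|k'''(x+iy)|\lesssim\omega(x)\quad(|y|\le c/\lambda). \tag{13}$$

On the half-strip $x>-1/\lambda$, $|y|<1/\lambda$, write
$$(1+\beta)\,g_1=z^\lambda+\beta Be^{E(s)}.$$
By Proposition 6, $E$ is holomorphic, real on the real axis, $\lesssim1/K$ in modulus, and $O(s^3)$ at the origin. For $x\ge0$ and $|y|\le1/(2\lambda)$, Taylor's formula and Cauchy's estimates give
$$|E(x)-\operatorname{Re}E(x+iy)|\lesssim K^{-1}y^2(x+y^2).$$
So $Be^E$ also satisfies (9) for these $y$ and for $x\le x_1$. Its logarithm is bounded by $C$, so the triangle inequality gives
$$(1+\beta)\bigl(g_1(e^{-x})-|g_1(z)|\bigr)\gtrsim\beta\,xy^2.$$
For $1/(2\lambda)\le|y|\le\pi$, (9) gives $B(e^{-x})-|B(z)|\gtrsim1$. The same bound then follows from Proposition 6(a),(b), because $\beta\ge K\varepsilon$. Dividing by $(1+\beta)g_1(e^{-x})\approx\beta+e^{-\lambda x}$ proves (12).

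Next put $b(s)=e^{\lambda s+E(s)}B(e^{-s})$. Then $e^k=(1+\beta b)/(1+\beta)$ and $b=1+O(s^3)$, so $k=O(s^3)$. Also
$$e^{k(s)-k(x)}=1+\frac{\beta b(x)}{1+\beta b(x)}\Bigl(\frac{b(s)}{b(x)}-1\Bigr).$$
Within distance $1/(2\lambda)$ of $x$ we have $|(\log b)'|\le C\lambda$. Hence $|k(s)-k(x)|\le C\omega(x)$ for $|s-x|\le c/\lambda$, and Cauchy's estimates give the bound on $k'''$. Since $\omega$ is increasing, integration gives $k''(x)\lesssim\omega(x)x$. Letting $y\to0$ in (12) gives the reverse bound. This proves (13).

*Step 3: the remaining indices.* Fix $j$ and $x$ as in (11), and let $\alpha=mK/n\ge K$. Define
$$Q(s)=m\log P(e^{-s}),\qquad\sigma^2=Q''(x),\qquad F(y)=e^{ijy}\,\frac{P(e^{-x-iy})^m}{P(e^{-x})^m}.$$
Then $Q'(x)=-j$. By (13), for $|y|\le c/\lambda$,
$$\sigma^2=mk''(x)+\frac{\alpha}{4\sinh^2(x/2)}\approx m\omega x+\frac\alpha{x^2},\qquad|Q'''(x+iy)|\lesssim m\omega+\frac\alpha{x^3}\lesssim\frac{\sigma^2}x.$$
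In particular $\sigma x\gtrsim K^{1/2}$.

Let $y_1=K^{1/10}/\sigma$, so that $y_1\lesssim K^{-2/5}$. For $|y|\le y_1$, Taylor's formula gives $|\log F(y)+\sigma^2y^2/2|\lesssim K^{-1/5}$. Hence
$$\operatorname{Re}F(y)\ge\tfrac12e^{-\sigma^2y^2/2}\qquad(|y|\le y_1).$$

For all $|y|\le\pi$ we have
$$|F(y)|=\Bigl(\frac{|g_1(e^{-x-iy})|}{g_1(e^{-x})}\Bigr)^m\Bigl(1+\frac{\sin^2(y/2)}{\sinh^2(x/2)}\Bigr)^{-\alpha/2}.$$
By (12) and Bernoulli's inequality, $|F(y)|^{-1/2}\gtrsim(m\omega x+\alpha/x^2)y^2$. That is, $|F(y)|\lesssim(\sigma y)^{-4}$.

Put $\tilde p_\nu=p_\nu e^{-\nu x}/P(e^{-x})^m$. Fourier inversion gives
$$\tilde p_j=\frac1{2\pi}\int_{-\pi}^\pi F(y)\,dy,\qquad\tilde p_j-\frac{\tilde p_{j-1}+\tilde p_{j+1}}2=\frac1{2\pi}\int_{-\pi}^\pi(1-\cos y)F(y)\,dy.$$
The range $|y|\le y_1$ contributes at least $c/\sigma$ to the first integral and at least $c/\sigma^3$ to the second. The rest contributes $\lesssim K^{-3/10}/\sigma$ and $\lesssim K^{-1/10}/\sigma^3$ in modulus. So both integrals are positive.

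Together with step 1, the first integral shows that all coefficients are positive. The second, with the inequality of arithmetic and geometric means, gives $p_j^2>p_{j-1}p_{j+1}$. ∎

### 4.4. Calibration

*Proof of the upper bound.* Put $\omega_0=\beta/(1+\beta)$. By the choice of $\beta$,
$$K^2/2\le n\omega_0\le K^2(1+n\varepsilon).$$
On $(0,1/\lambda]$ we have $\omega(x)\approx\omega_0$, so (13) gives $k'(x)\approx\omega_0x^2$. Consider the equation
$$n\,k'(\delta)=\frac K{e^\delta-1}.$$
The left side is smaller near $\delta=0$ and larger at $\delta=1/\lambda$. So there is a solution in between, and it satisfies $\delta^3\approx K/(n\omega_0)$.

Set $g(z)=P(e^{-\delta}z)/P(e^{-\delta})$. By Proposition 8, $g^m$ generates a log-concave distribution for every $m\ge n$. Its mean is
$$m\Bigl(\lambda-k'(\delta)+\frac K{n(e^\delta-1)}\Bigr)=m\lambda.$$
These distributions form a coherent model on $L$. The variance of the shortest event is
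$$nk''(\delta)+\frac K{4\sinh^2(\delta/2)}\approx K^{1/3}(n\omega_0)^{2/3}\le K^{5/3}(1+n\varepsilon)^{2/3}.$$

If $\lambda\ge2$, carry out the construction for $\lambda-1$ and multiply $g$ by $z$. This gives $d_l(0)=0$, preserves log-concavity and variance, and changes $\varepsilon$ by a bounded factor. ∎

## 5. RESULTS & COMPARISONS

### 5.1. A threshold for the tatum

Put $\lambda_n=(\log n)^2/(2\pi^2)$. This is the tatum at which $n\varepsilon=1$.

**Proposition 9.** *If $\lambda\ge\max(1,\lambda_n)$, then $V(L)\le(2+\log n)^C$. Moreover, consider duration sets with $n\to\infty$, $\lambda\ge1$, $\lambda/\lambda_n\to t\in[0,\infty)$ and $|\sin\pi\lambda|\ge n^{-o(1)}$. Then*
$$\frac{\log(1+V(L))}{\log n}\longrightarrow\frac23\max\bigl(0,\,1-\sqrt t\bigr).$$

*Proof.* Let $\lambda'$ be the smallest number that is at least $\max(1,\lambda_n)$ and differs from $\lambda$ by an integer. Apply the theorem with tatum $\lambda'$, and multiply $g$ by $z^{\lambda-\lambda'}$. This gives the first claim. The second follows from the theorem, because $\varepsilon=n^{-\sqrt t+o(1)}$ and $\lambda=n^{o(1)}$. ∎

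### 5.2. Comparison with earlier work

- Cuvillier and Cont [1] build semigroups by convolving a tatum distribution, or from compound Poisson laws. The shortest event then has variance at least $n\theta(1-\theta)$ or $n\lambda$, respectively. For a fixed non-integer $\lambda\ge1$, the theorem shows that the optimal order is $n^{2/3}$. Above the threshold, the variance is polylogarithmic.

- Michelen and Sahasrabudhe [4] bound the variance from below for polynomial generating functions whose zeros avoid a sector and lie in an annulus. We assume nothing about zeros. Integrating the gap in the ridge inequality against a Mellin kernel is an idea used there. Comparisons of a ridge function along parallel lines appear in Eremenko and Fryntov [5].

- Kamynin [6] proved that a zero-free ridge function of finite order in a half-plane has order at most 3, and Vishnyakova [7] treated zero-free angles. Proposition 4 is a uniform counterpart at a boundary point. Its first step follows the Herglotz argument of the Burns–Krantz rigidity theorem [8]. The exponent $2/3$ also occurs in the photon-number variance of squeezed light [9].

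- Teichmüller [10] sharpened Hadamard's three-circles theorem for non-integer exponents. The same obstruction underlies Propositions 5 and 6. Here the relevant annulus has a parabolic profile, which produces the constant $\pi\sqrt2$.

- Saddle-point proofs of log-concavity or positivity for high powers of a fixed function are due to Odlyzko and Richmond [11], De Angelis [12], and Bergweiler and Eremenko [13]. Step 3 of Proposition 8 uses their method, for a function that depends on $n$ and $\lambda$.

We know of no earlier result on how the optimal variance depends on the length of the tatum.

## 6. CONCLUSION & PERSPECTIVES

Coherency with aggregates does not force rounding errors to accumulate linearly in the number of tatums of the shortest event. For tatums of $\lambda\ge1$ frames away from the integers, the unavoidable variance is governed by $ne^{-\pi\sqrt{2\lambda}}$, up to factors polynomial in $\lambda$. At this precision log-concavity costs nothing, and neither does the requirement $d_l(0)=0$ when $\lambda\ge2$.

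Our constants are not explicit, and we make no claim of a practical gain at the small values of $n$ found in ordinary scores. The constructed models are calibrated by their means, and we do not claim that they meet the exact timing required by the second criterion of [1]. The correct polynomial factor in $\lambda$ remains open, as does the behavior for tatums very close to an integer. It is also open whether the variance can stay bounded at the threshold.

## REFERENCES

[1] P. Cuvillier and A. Cont, "Coherent time modeling of semi-Markov models with application to real-time audio-to-score alignment," *IEEE MLSP*, 2014.

[2] W. Cauer, "The Poisson integral for functions with positive real part," *Bull. Amer. Math. Soc.* 38, 1932.

[3] L. V. Ahlfors, *Conformal Invariants*, McGraw-Hill, 1973, chapter 4.

[4] M. Michelen and J. Sahasrabudhe, "Anti-concentration of random variables from zero-free regions," *Discrete Analysis*, 2022. arXiv:2102.07699.

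[5] A. Eremenko and A. Fryntov, "Stability in the Marcinkiewicz theorem," 2021. arXiv:2106.14078.

[6] I. P. Kamynin, "Generalization of the theorem of Marcinkiewicz on entire characteristic functions of probability distributions," *Zap. Nauchn. Sem. LOMI* 85, 94–103, 1979.

[7] A. M. Vishnyakova, "On the growth of ridge functions non-vanishing in an angular domain," *Bull. Hong Kong Math. Soc.* 1, 351–361, 1997.

[8] D. M. Burns and S. G. Krantz, "Rigidity of holomorphic mappings and a new Schwarz lemma at the boundary," *J. Amer. Math. Soc.* 7, 1994.

[9] R. S. Bondurant and J. H. Shapiro, "Squeezed states in phase-sensing interferometers," *Phys. Rev. D* 30, 1984.

[10] O. Teichmüller, "Eine Verschärfung des Dreikreisesatzes," *Deutsche Math.* 4, 1939.

[11] A. M. Odlyzko and L. B. Richmond, "On the unimodality of high convolutions of discrete distributions," *Ann. Probab.* 13, 1985.

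[12] V. De Angelis, "Asymptotic expansions and positivity of coefficients for large powers of analytic functions," *Int. J. Math. Math. Sci.*, 2003.

[13] W. Bergweiler and A. Eremenko, "Distribution of zeros of polynomials with positive coefficients," *Ann. Acad. Sci. Fenn. Math.* 40, 2015.
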